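# High-Accuracy Smooth Convex Minimization Takes $\tilde\Theta(d/r+d^{1/2}/r^{1/4})$ Full-Gradient Subspace Queries for Every $r\le d/2$

Claude

*Autonomous unpublished manuscript*

## Abstract

A subspace method minimizes a function on $\mathbb R^d$ by examining it on one $r$-dimensional affine subspace at a time. We ask how many subspaces a randomized method needs to minimize a smooth convex function to relative accuracy $\epsilon$, given a ball that contains a minimizer. All work inside a subspace is free.

Suppose first that values and full gradients are available on each subspace. For large $d$, every $1\le r\le d/2$ and every $\epsilon\le d^{-9}$, we prove that the answer is
$$\frac dr+\frac{d^{1/2}}{r^{1/4}}$$
up to powers of $\log(d/\epsilon)$. General smooth convex functions are therefore as easy as quadratics up to $r=d^{2/3}$, and polynomially harder at every larger power of $d$.

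Suppose next that only values and projected gradients are available. In the same range of $d$ and $\epsilon$, the answer is $(d/r)^2$ up to logarithms for $r\le d^{2/3}$, and this law fails beyond $r=d^{6/7}$. We do not determine the exact order for this second oracle when $d^{2/3}\ll r\ll d$.

The upper bounds hold at every accuracy. They bound queries only, and the method is not computationally efficient.

## 1 Introduction

This paper studies the problem
$$\min_{x\in\mathbb R^d}f(x),$$
where $f$ is convex, $\nabla f$ is $L$-Lipschitz, and a minimizer lies within distance $R_0$ of a known point. With $f^\star=\min f$, the goal is a point $x$ such that $f(x)-f^\star\le\epsilon LR_0^2$.

**Subspace methods.** Many large-scale methods choose a point $y$ and a matrix $P\in\mathbb R^{d\times r}$, and then work on $y+\operatorname{range}P$. They fall into two groups.

- Randomized subspace gradient methods [1, 2], subspace Newton methods [3] and random embeddings [4] see only the function $w\mapsto f(y+Pw)$ and its gradient $P^\top\nabla f$.
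- Sequential subspace optimization [5] and block conjugate gradients [6] also use full gradients at points of the subspace.

Omiya, Poirion and Takeda [1] gave an accelerated method of the first kind, RS-NAG. On our class it needs $O((d/r)\epsilon^{-1/2})$ iterations with Haar or coordinate sketches. Their bounds, which charge $r$ per iteration, are best at $r=1$. They close by asking for sketch distributions adapted to the objective.

**Limitations of existing bounds.** At high accuracy, the best general bounds we are aware of come from cutting planes. The center-of-gravity method needs $O(d\log(1/\epsilon))$ gradients [7, Section 2.1], and $\lceil d/r\rceil$ projections determine a gradient. This uses only one point of each subspace.

Quadratics suggest that much more is possible. They are determined by $\lceil d/r\rceil$ subspaces with full gradients, or by $O(d^2/r^2)$ subspaces with projected gradients. A general convex function cannot be reconstructed in this way.

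**Table 1.** Number of subspaces, omitting constants and powers of $\log(d/\epsilon)$. The lower bounds assume large $d$, $r\le d/2$ and $\epsilon\le d^{-9}$.

| Result | Full gradients | Projected gradients |
|---|---|---|
| NAG [7] and RS-NAG [1] | $\epsilon^{-1/2}$ | $(d/r)\,\epsilon^{-1/2}$ |
| Cutting planes [7] | $d$ | $d^2/r$ |
| Lower bound implied by [8] | $d/r$ | $d^2/r^2$ |
| **Upper bound (Theorem 3.4)** | $d/r+d^{1/2}/r^{1/4}$ | $d^2/r^2+d^{3/2}/r^{5/4}$ |
| **Lower bound (Theorem 4.2)** | $d/r+d^{1/2}/r^{1/4}$ | $d^2/r^2+d^{1/2}/r^{1/4}$ |

**Approach and contributions.** The gap between the second and third rows raises a basic question.

> *With the best adaptive choice of sketches, how many $r$-dimensional subspaces does it take to solve a $d$-dimensional convex problem?*

Our method keeps a Gaussian distribution as its iterate and draws sketches from the covariance of that Gaussian. One such subspace tests the function about as thoroughly as $e^{r/\mathrm{polylog}}$ independent points would. The covariance is built from candidate minimizers that pass this test.

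In the metric of the covariance, the remaining candidates can be covered by $e^j$ balls of radius about $d/\sqrt j$, for $j$ up to a chosen level. Identifying the right ball costs about $j$ rounds. Within a ball, over $n$ rounds, the estimate of the minimizer moves by about $d/\sqrt{jn}$ per round in directions outside the query. The iterate follows with weight $1/n$, and a query tolerates a displacement of $\sqrt r$. Taking $j=n$ gives $n^2=d/\sqrt r$. A random tree of decoy minimizers shows that this balance is optimal.

**Contributions.**

- **Tight complexity with full gradients.** For large $d$ and $\epsilon\le d^{-9}$, the two bounds match up to logarithms at every $r\le d/2$.
- **A quadratic gain with projected gradients.** For $r\le d^{2/3}$, about $(d/r)^2$ subspaces suffice at any accuracy. This saves a factor $r$ over cutting planes, and improves on the RS-NAG iteration bound once $\epsilon^{-1/2}\gg d/r$.
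- **A separation from quadratics.** The term $d^{1/2}/r^{1/4}$ is necessary for both oracles and is absent for quadratics.

These results count subspaces, whereas [1] counts directional derivatives. Our method may inspect exponentially many points in each subspace, and it is obtained through the minimax theorem.

**Notation.** We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm, and $\|\cdot\|_K$ for the gauge of a convex set $K\ni0$. The vector $g$ is standard Gaussian in $\mathbb R^d$. The letters $c,C$ denote positive universal constants. We put $\Lambda=\log(d/\epsilon)$, and tildes hide powers of $\Lambda$. The tangent plane of $f$ at $p$ is
$$T_p(q)=f(p)+\langle\nabla f(p),q-p\rangle .$$

## 2 Preliminaries

### 2.1 Oracle complexity

A query is a pair $(y,P)$ with $P\in\mathbb R^{d\times r}$. We identify it with the affine subspace $V=y+\operatorname{range}P$.

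- The **full oracle** returns the map $w\mapsto\big(f(y+Pw),\nabla f(y+Pw)\big)$.
- The **projected oracle** returns the map $w\mapsto\big(f(y+Pw),P^\top\nabla f(y+Pw)\big)$.

Algorithms may be adaptive and randomized, and their computation is unrestricted. For example, one projected query permits a subspace Newton step or an exact subspace minimization.

### 2.2 Problem setting and Gaussian widths

By scaling we take $L=R_0=1$.

**Assumption 2.1.** The function $f:\mathbb R^d\to\mathbb R$, with $d\ge2$, is convex, has a $1$-Lipschitz gradient, and has a minimizer in the unit ball.

For $0<\epsilon\le1/2$, let $Q_{\rm full}(d,r,\epsilon)$ and $Q_{\rm proj}(d,r,\epsilon)$ be the least numbers of queries with which an algorithm attains $f(x)-f^\star\le\epsilon$, with probability at least $2/3$, for every such $f$. We allow $r=0$, meaning queries at single points.

**Proposition 2.2.** For $1\le r\le d$,
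$$Q_{\rm full}(d,r,\epsilon)\le Q_{\rm proj}(d,r,\epsilon)\le\lceil 2d/r\rceil\,Q_{\rm full}(d,\lfloor r/2\rfloor,\epsilon).$$

The Gaussian width of a bounded set $\mathcal X$, and its version capped at level $j\ge2$, are
$$w(\mathcal X)=\mathbb E\sup_{q\in\mathcal X}\langle g,q\rangle,\qquad w_j(\mathcal X)=\sup\{w(\mathcal Y):\mathcal Y\subset\mathcal X,\ \#\mathcal Y\le e^j\}.$$
Both are invariant under translation.

**Proposition 2.3.** For every matrix $A$ we have $w(A\mathcal X)\le\|A\|\,w(\mathcal X)$. If $w_j(\mathcal X)\le W$, then $\operatorname{diam}\mathcal X\le3W$, and $\mathcal X$ contains a $(CW/\sqrt j)$-net of at most $e^j$ points.

Both propositions are elementary and are proved in Appendix B.

## 3 A subspace method for convex problems

Decreasing $\epsilon$ by a constant factor, we may assume that $\Lambda$ exceeds any given universal constant. The method is for $r\ge\Lambda^6$, since cutting planes suffice for smaller $r$. Its parameters are
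$$s=\Big\lfloor\frac r{\Lambda^4}\Big\rfloor,\qquad W=d\Lambda^6,\qquad n=\Big\lceil\Lambda^3\Big(\frac Ws+\frac{W^{1/2}}{s^{1/4}}\Big)\Big\rceil,$$
$$j=\min\Big\{\frac s{20},\frac{W^{1/2}}{s^{1/4}}\Big\},\qquad m=\lceil e^{2j}\rceil,\qquad\tau=e^{-3\Lambda}.$$
Using $s\le d\le W$, and treating the two cases in the definition of $j$ separately, we get
$$\Lambda^{3/2}\le j\le n/\Lambda^3,\qquad m\le e^{s/8},\qquad n\le e^{3\Lambda},\qquad n^3js\ge\Lambda^9W^2/20.\tag{1}$$
Appendix C contains the proofs for this section.

The first ingredient says that a random subspace finds rare events. The set in it need not be convex.

**Proposition 3.1 (Random subspaces reach rare sets).** Let $1\le s\le d$ and $0<\tau'\le1$. Let $\mathcal D\subset\mathbb R^d$ be a Borel set with $\mathbb P(g\in\mathcal D)\ge e^{-s}$. If $G$ is a standard Gaussian matrix with $d$ rows and at least $Cs\log^3(4d/\tau')$ columns, then
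$$\mathbb P\big(\operatorname{dist}(\operatorname{range}G,\mathcal D)<\tau'\big)\ge1-e^{-s}.$$

The second ingredient splits the directions of an arbitrary distribution into two groups. In the first, a Gaussian fits inside the convex hull of a sample. In the second, the distribution is narrow.

**Proposition 3.2 (A Gaussian inside a sample hull).** Let $\nu$ be a probability measure on a finite set $\mathcal X\subset\mathbb R^d$. Draw $m$ independent samples, with mean $z$ and convex hull $\mathcal P$. From them one can construct an orthogonal projection $R$ and a set $\mathcal K\subset\mathcal X$ with the following properties.

1. For every sample, $\mathbb E_g\|10Rg\|_{\mathcal P-z}\le1$ and $\mathbb P_g(z+10Rg\notin\mathcal P)\le\tau^2$.
2. For every sample, $w_j((I-R)\mathcal K)\le W/4$.
3. On average over the sample, $\mathbb E\,\nu(\mathcal X\setminus\mathcal K)\le\Lambda^{-2}$.

After one query we may assume $f(0)=0$. Fix an $\epsilon$-net $\mathcal X_0$ of the unit ball with $\log\#\mathcal X_0\le2d\Lambda$. For each $f$ fix $x^\circ=x^\circ(f)\in\mathcal X_0$ with $f(x^\circ)\le f^\star+\epsilon$.

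We first suppose that $f$ is drawn from a known, finitely supported prior. The minimax theorem will remove this assumption. To make the game finite, queries and answers are rounded at scale $\tau$, as described in Appendix C.3.

A *state* $(x,H,\mathcal X)$ consists of a Gaussian iterate $x+Hg$, with $H$ invertible, and a nonempty candidate set $\mathcal X\subset\mathcal X_0$. It is *admissible* if
$$|x|\le1,\qquad\mathbb E|Hg|\le2,\qquad w_j(H^{-1}\mathcal X)\le W.$$

**Algorithm 1 (one epoch).** The input is a prior and an admissible state. Choose $o\in\mathcal X$ and pass to the *working coordinates* $q\mapsto H^{-1}(q-o)$. Take a net of $\mathcal X$ as in Proposition 2.3. Write each $q\in\mathcal X$ as $\hat q+\check q$, where $\hat q$ is a nearest net point. Put $x_0=x$ and $B_0=I$. For $t=0,\dots,n-1$:

1. Let $\pi_t$ be the posterior law of $x^\circ$. Put $\hat M_t=\mathbb E_{\pi_t}\hat q\hat q^\top$ and $\check M_t=\mathbb E_{\pi_t}\check q\check q^\top$. Let $U_t$ be spanned by the top $s$ eigenvectors of $\hat M_t+\check M_t$.
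2. Let $a_t$ be the number of rounds accepted so far. Put $\theta_t=1/(n+a_t+1)$ and $y_t=(1-\theta_t)x_t$.
3. Draw a standard Gaussian $G_t\in\mathbb R^{d\times(r-s)}$, and query the full oracle on
$$V_t=y_t+U_t+\operatorname{range}(B_tG_t).$$
4. Let $[q]$ be the set of candidates with the same net point as $q$. Put
$$\Omega_t=\{q:\ 0<\pi_{t+1}(q)\le e^{s/2}\pi_t(q),\ \ \pi_{t+1}([q])\le4\pi_t([q])\}.$$
5. If $\pi_{t+1}(\Omega_t)\ge1/2$, apply Proposition 3.2 to $\nu_t=\pi_{t+1}(\cdot\mid\Omega_t)$ to get $z_t,\mathcal P_t,R_t,\mathcal K_t$. Accept the round if, in addition, $\operatorname{dist}(z_t,U_t)\le n\sqrt s/8$.
6. If the round is accepted, put
$$x_{t+1}=(1-\theta_t)x_t+\theta_tz_t,\qquad B_{t+1}=(1-\theta_t)B_t+10\,\theta_tR_t.$$
Otherwise keep $x_t$ and $B_t$, and set $R_t=0$ and $\mathcal K_t=\emptyset$.

Return, in the original coordinates, $x^+=x_n$, $H^+=HB_n$ and
$$\mathcal X^+=\{q\in\mathcal X:\ q\notin\mathcal K_t\text{ for at most }10^{-4}n\text{ values of }t\}.$$

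**Proposition 3.3 (One epoch).** Let the input state be admissible, and let $|\ell|\le1$ and $\Delta>0$. Suppose that every $f$ in the support of the prior satisfies
$$f(x^\circ)\le\ell,\qquad x^\circ\in\mathcal X,\qquad\mathbb E_gf(x+Hg)\le\ell+2\epsilon+\Delta.$$
Then, with probability at least $1-C\Lambda^{-2}$, the output state is admissible, $x^\circ\in\mathcal X^+$, and
$$\mathbb E_gf(x^++H^+g)\le\ell+2\epsilon+\tfrac23\Delta.$$

Repeating epochs and bisecting on $\ell$ gives the main upper bound.

**Theorem 3.4.** Under Assumption 2.1, for all $1\le r\le d$ and $0<\epsilon\le1/2$,
$$Q_{\rm full}(d,r,\epsilon)\le C\Lambda^{16}\Big(\frac dr+\frac{d^{1/2}}{r^{1/4}}\Big),\qquad Q_{\rm proj}(d,r,\epsilon)\le C\Lambda^{16}\Big(\frac{d^2}{r^2}+\frac{d^{3/2}}{r^{5/4}}\Big).$$

We have not optimized the power of $\Lambda$.

## 4 A matching lower bound

The new obstruction appears when $d^{2/3}\le r\le d/2$. For a small universal constant $c_0$, put
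$$\alpha=\sqrt{\frac{\log d}d},\qquad N=\Big\lfloor\frac{c_0\,d^{1/2}}{r^{1/4}\sqrt{\log d}}\Big\rfloor\le d^{1/3}.$$
Take a rooted tree of depth $N$ in which every internal node has $d^{10}$ children. Attach a vector $v_u\in\mathbb R^d$ to each non-root node $u$. Let $x_u$ be the sum of the vectors on the path from the root to $u$, with $x_{\rm root}=0$. Let $K$ be the convex hull of all the points $x_u$.

The hard function confines the search to $K$ and rewards progress along one secret path. The next result shows that no subspace can explore more than a small fraction of the branches. Appendix D contains the proofs for this section.

**Proposition 4.1 (Every subspace misses most branches).** For large $d$ and $d^{2/3}\le r\le d/2$, there are vectors $(v_u)$ with the following properties.

1. We have $|v_u|\le2$ and $|x_u|\le2\sqrt N$. Also $\langle v_u,x_{u'}\rangle\ge1/2$ whenever $u$ lies on the path to $u'$.
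2. Let $V$ be any affine subspace of dimension at most $r$. At every internal node, all but a fraction $2/d$ of the children $u$ satisfy
$$|\langle v_u,x\rangle|\le\frac1{16N}\quad\text{whenever }\operatorname{dist}(x,V)\le\frac\alpha2\text{ and }\operatorname{dist}(x,K)\le\frac\alpha2.\tag{2}$$

With high probability, the $i$-th query then reveals nothing beyond the first $i$ nodes of the secret path.

**Theorem 4.2.** For all sufficiently large $d$, all $1\le r\le d/2$ and all $0<\epsilon\le d^{-9}$,
$$Q_{\rm full}(d,r,\epsilon)\ge c\Big(\frac dr+\frac{d^{1/2}}{r^{1/4}\sqrt{\log d}}\Big),\qquad Q_{\rm proj}(d,r,\epsilon)\ge c\Big(\frac{d^2}{r^2}+\frac{d^{1/2}}{r^{1/4}\sqrt{\log d}}\Big).$$

The first term in each bound follows from the lower bound for quadratics of Dorn et al. [8]. The second term is the new one.

## 5 Comparison of subspace dimensions

Comparing the terms in Theorems 3.4 and 4.2 gives the following.

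**Corollary 5.1.** Let $d$ be large, $1\le r\le d/2$ and $\epsilon\le d^{-9}$. Then
$$Q_{\rm full}=\begin{cases}\tilde\Theta(d/r),&r\le d^{2/3},\\ \tilde\Theta(d^{1/2}/r^{1/4}),&r\ge d^{2/3},\end{cases}\qquad Q_{\rm proj}=\begin{cases}\tilde\Theta(d^2/r^2),&r\le d^{2/3},\\ \tilde\Theta(d^{1/4}),&r=\Theta(d).\end{cases}$$

Take $\epsilon=d^{-9}$ and ignore logarithms. With full gradients, enlarging the subspace gives a linear speed-up until $r=d^{2/3}$, and only a fourth-root speed-up afterwards. With projected gradients, the speed-up is quadratic at least until $r=d^{2/3}$. It cannot remain quadratic past $r=d^{6/7}$, where $d^{1/2}/r^{1/4}$ overtakes $d^2/r^2$.

## 6 Conclusion

We determined, up to logarithms, how many subspaces with full gradients are needed for high-accuracy smooth convex minimization, at every $r\le d/2$. For projected gradients we did the same when $r\le d^{2/3}$ or $r=\Theta(d)$.

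The remaining range for projected gradients is open. So is the question of whether these bounds can be attained with polynomial work per subspace.

## Appendix A. Related work

### A.1 Lower bounds

Braverman et al. [14] showed that quadratics require $\Omega(d)$ gradients at high accuracy. Near-quadratic bounds for exact values of nonsmooth functions appear in [15, 16]. Dorn et al. [8] obtained $\Omega(d^2)$ values for quadratics. These results concern queries at single points.

Our hard function combines Nemirovski's maximum of shifted linear forms [17] with a wall, in the spirit of [18]. The new element is the tree-shaped body $K$, whose low-dimensional sections are all controlled at once. Counting subtrees in place of arbitrary supports is an idea from model-based compressed sensing [19].

### A.2 Sources of the method

Acceleration combined with random smoothing appears in [18, 20]. Averaging the iterate with a point that satisfies the current cuts is the mechanism of accelerated level methods [21]. Analyzing a prior through information gain, and then applying the minimax theorem, follows [22, 23].

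Intersections of random subspaces with fixed sets are studied in [24, 25], and [4] applies conic integral geometry to random embeddings. Proposition 3.1 asks only for approximate intersection. This allows arbitrary sets of measure $e^{-r/\mathrm{polylog}}$.

Proposition 3.2 rests on the theorems of Bizeul and Klartag [9] and E. Milman [11]. We transfer them to arbitrary distributions by log-concave maximum likelihood [12, 13].

## Appendix B. Missing proofs for Section 2

**Proof of Proposition 2.2.** A full answer determines the projected answer. For the second inequality, split the coordinate vectors into at most $\lceil2d/r\rceil$ groups of size at most $\lceil r/2\rceil$. Given $V$ of dimension at most $\lfloor r/2\rfloor$, query $V$ plus the span of each group. The answers give $f$ and all its partial derivatives on $V$. ∎

**Proof of Proposition 2.3.** The first claim is the Sudakov–Fernique inequality. The second follows from $w(\{q,q'\})=|q-q'|/\sqrt{2\pi}$.

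By Sudakov's minoration, $\lfloor e^j\rfloor$ points at mutual distances above $\rho$ have width at least $c\rho\sqrt j$. For $\rho=CW/\sqrt j$, a maximal $\rho$-separated subset therefore has fewer than $e^j$ points. It is a $\rho$-net. ∎

## Appendix C. Missing proofs for Section 3

### C.1 Proof of Proposition 3.1

Put
$$\lambda=\log(4d/\tau'),\qquad J=\lceil4s\lambda\rceil,\qquad\delta=\frac1{2s},\qquad\zeta=\frac s{2J}\le\frac18.$$
Let $\sigma_i=(1-\delta)^{i/2}$ and $h_i(x)=\mathbb P(x+\sigma_ig\in\mathcal D)$. We read the columns of $G$ one at a time, and build points $p_0=0,p_1,\dots,p_J$ in their span with
$$h_i(p_i)\ge(1-\zeta)^ie^{-s}\ge e^{-2s}.$$

Given $p_i$, let $g'$ be the next unread column, and put $\Xi=h_{i+1}(p_i+\sqrt\delta\,\sigma_ig')$. Then $\mathbb E\,\Xi=h_i(p_i)$. As a function of $g'$, $\Xi$ is the Gaussian noise operator with correlation $\sqrt\delta$ applied to the indicator of $(\mathcal D-p_i)/\sigma_i$. Nelson's hypercontractive inequality gives
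$$\mathbb E\,\Xi^2\le(\mathbb E\,\Xi)^{2/(1+\delta)}\le(\mathbb E\,\Xi)^{2-2\delta}\le e^2(\mathbb E\,\Xi)^2.$$
By the Paley–Zygmund inequality, $\Xi\ge(1-\zeta)h_i(p_i)$ with probability at least $\zeta^2/e^2$. In that case put $p_{i+1}=p_i+\sqrt\delta\,\sigma_ig'$. Otherwise discard the column.

There are at least $8e^2J/\zeta^2$ columns, because this number is $O(s\lambda^3)$. By Chernoff's bound, we reach $p_J$ with probability at least $1-e^{-J}\ge1-e^{-s}$.

Finally, $\mathbb P(|g|\ge4\sqrt d)\le e^{-9d/2}<h_J(p_J)$. Hence $\operatorname{dist}(p_J,\mathcal D)<4\sqrt d\,\sigma_J\le4\sqrt d\,e^{-\lambda}\le\tau'$. ∎

### C.2 Proof of Proposition 3.2

For a random vector $Y$, let $Z_p(Y)$ be the convex set with support function $\xi\mapsto(\mathbb E|\langle\xi,Y\rangle|^p)^{1/p}$. We use three known results.

- **(F1)** [9, Theorem 1.5, with the bound of 10]. If $Y$ is isotropic and log-concave in $\mathbb R^d$, then $\mathbb E\psi(g)\le C\log d\cdot\mathbb E\psi(Y)$ for every convex, positively homogeneous $\psi:\mathbb R^d\to[0,\infty)$.
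- **(F2)** [11, Theorem 1.2, (1.1) and (1.3)]. For such $Y$, we have $w(Z_d(Y))\le Cd\log^2d$. For every log-concave $Y$ and $1\le p\le p'$, we have $Z_{p'}(Y)\subset C(p'/p)Z_p(Y)$.
- **(F3)** [12, 13]. Let $\hat\nu$ be a finitely supported probability measure that is not concentrated on a hyperplane. Then $\int\varphi\,d\hat\nu-\int e^\varphi$ has a maximizer among upper semicontinuous concave functions $\varphi$. It is bounded on the convex hull of the support and equals $-\infty$ outside.

Translate so that $z=0$, and let $\hat\nu$ be the empirical measure of the samples. If all samples coincide, take $Y=0$ below. Otherwise apply (F3) in their span, which has dimension $d'\le d$.

Perturb the maximizer $\varphi$ by constants, by linear functions, and by multiples of itself. This shows that $e^\varphi$ is the density of a log-concave vector $Y\in\mathcal P$ with
$$\mathbb EY=0,\qquad\mathbb E\varphi(Y)=\int\varphi\,d\hat\nu.\tag{3}$$
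Let $\Sigma$ be the covariance of $Y$. Write $Y=\Sigma^{1/2}Y'$ with $Y'$ isotropic and log-concave in $\mathbb R^d$, using independent Gaussian coordinates on $\ker\Sigma$. Let $R$ project onto the eigenvectors of $\Sigma^{1/2}$ with eigenvalue at least $\kappa=C_1\Lambda^{3/2}$, where $C_1$ is a large constant.

**(i) The Gaussian fits.** We have $\kappa^2R\preceq\Sigma$ and $\|Y\|_{\mathcal P}\le1$. Jensen's inequality and (F1) give
$$\mathbb E\|10Rg\|_{\mathcal P}\le\frac{10}\kappa\,\mathbb E\|\Sigma^{1/2}g\|_{\mathcal P}\le\frac C{C_1\sqrt\Lambda}.$$
A gauge with Lipschitz constant $b$ dominates $\langle\xi,\cdot\rangle_+$ for some $|\xi|=b$. So $b$ is at most $\sqrt{2\pi}$ times its Gaussian mean. Gaussian concentration now proves part 1.

**(ii) Most samples lie in a narrow set.** For $x\in\mathcal P$ and any $\xi$, substitute $(x+y)/2$ for the integration variable. Concavity of $\varphi$ and Jensen's inequality give
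$$\begin{aligned}\mathbb Ee^{\langle\xi,Y\rangle}&\ge2^{-d'}\int_{\mathcal P}e^{(\langle\xi,x+y\rangle+\varphi(x)+\varphi(y))/2}\,dy\\&=2^{-d'}e^{(\langle\xi,x\rangle+\varphi(x))/2}\,\mathbb Ee^{(\langle\xi,Y\rangle-\varphi(Y))/2}\\&\ge2^{-d}e^{(\langle\xi,x\rangle+\varphi(x)-\mathbb E\varphi(Y))/2}.\end{aligned}$$
Suppose that $(\mathbb E|\langle\xi,Y\rangle|^d)^{1/d}\le cd$, with $c$ small. Expanding the exponential and using (F2),
$$\mathbb Ee^{\langle\xi,Y\rangle}\le e^{cd}+\sum_{p>d}\frac{(Ccp)^p}{p!}\le e^d.$$
Taking the supremum over these $\xi$ yields
$$cd\,\|x\|_{Z_d(Y)}\le4d+\mathbb E\varphi(Y)-\varphi(x).$$
By (3), the $\hat\nu$-average of $\|x\|_{Z_d(Y)}$ is at most $4/c$. Hence $\mathcal S=(8\Lambda^2/c)Z_d(Y)$ contains all but a fraction $\Lambda^{-2}/2$ of the samples.

Since $\|(I-R)\Sigma^{1/2}\|\le\kappa$, (F2) also gives
$$w((I-R)\mathcal S)\le W':=Cd\Lambda^{11/2}.$$

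**(iii) Passing to $\nu$.** By Proposition 2.3, the samples in $\mathcal S$ contain a $\rho'$-net $\mathcal A$ for the seminorm $|(I-R)\cdot|$, with $\rho'=CW'/\sqrt j$ and $\#\mathcal A\le e^j$. Define
$$\mathcal K=\{q\in\mathcal X:\ |(I-R)(q-a)|\le\rho'\text{ for some }a\in\mathcal A\}.$$
Splitting each point into its net point and a residual gives
$$w_j((I-R)\mathcal K)\le W'+\rho'\sqrt{2j}\le CW'\le W/4.$$
This proves part 2.

The set $\mathcal K$ is cut out by a union of at most $e^j$ quadratic inequalities. Such unions form a class of VC dimension $O(d^2je^j)$. The VC inequality and (1) give
$$\mathbb E|\nu(\mathcal K)-\hat\nu(\mathcal K)|\le C\sqrt{d^2je^j/m}\le\Lambda^{-2}/2.$$
Since $\hat\nu(\mathcal K)\ge1-\Lambda^{-2}/2$, part 3 follows. ∎

### C.3 Rounding the oracle

Here norms refer to the original coordinates. The intersections of affine subspaces with the closed ball of radius $\Lambda+1$ form a totally bounded family in the Hausdorff metric. So there is a finite list of finite subsets of this ball with two properties.

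- Each listed set lies in an affine subspace of dimension at most $r$.
- For each query $V$, some listed set comes within $\tau$ of every point of $V$ in the ball.

The rounded oracle returns $f$ and $\nabla f$ on that listed set, rounded to a fixed grid with error at most $\tau$. It costs one full query, and it has finitely many possible queries and answers.

By smoothness, $|T_p(q)-T_{p'}(q)|\le\frac12|p-p'|^2+|p-p'|\,|q-p|$. Suppose that two functions give the same rounded answer on $V$, and let $|p|<\Lambda$ and $\operatorname{dist}(p,V)\le\tau$. Then their tangent planes at $p$ differ by at most $C\tau\Lambda\le\epsilon$ on the unit ball.

Every $q\in\operatorname{supp}\pi_{t+1}$ equals $x^\circ(f')$ for some $f'$ consistent with the answers. Under the hypotheses of Proposition 3.3, the tangent planes of $f'$ are at most $f'(q)\le\ell$ at $q$. So the true function satisfies
$$T_p(q)\le\ell+\epsilon\quad\text{if }q\in\operatorname{supp}\pi_{t+1},\ \ |p|<\Lambda,\ \ \operatorname{dist}(p,V_t)\le\tau.\tag{4}$$

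### C.4 Proof of Proposition 3.3

We use working coordinates unless stated otherwise. Call a point *central* if its norm in the original coordinates is below $\Lambda$. With one auxiliary Gaussian $g$, put
$$X_t=x_t+B_tg,\qquad Z_t=z_t+10R_tg.$$
Then $X_t=(nX_0+\sum_iZ_i)/(n+a_t)$, where the sum runs over the accepted rounds before $t$. In particular
$$\tfrac12I\preceq B_t\preceq10I,\qquad\|B_{t+1}-B_t\|\le10/n.$$

In the original coordinates, each $\mathcal P_t$ lies in the unit ball. By Proposition 3.2(1), each accepted $Z_t$ has its mean in that ball and has expected distance at most $2$ from its mean. By convexity, the same holds for each $X_t$. This gives the first two conditions of admissibility.

It also shows that, in the original coordinates, the linear parts of these Gaussians have norm at most $3$. In particular $\|H\|\le3$, and $X_t$ is central except with probability $e^{-(\Lambda-3)^2/18}\le\tau^2$.

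**(i) The sampled candidates violate few tangent planes.** Fix $f$ and the history before round $t$. For $q\in\mathcal X$, let
$$\mathcal D_q=\{p\text{ central}:\ T_p(q)>\ell+\epsilon\}.$$
Call $q$ *bad* if $\mathbb P(y_t+B_tg\in\mathcal D_q+U_t)\ge e^{-s}$. This does not depend on $G_t$.

For bad $q$, apply Proposition 3.1 to $B_t^{-1}(\mathcal D_q+U_t-y_t)$ with $\tau'=\tau/30$. The number of columns is sufficient because $r-s\ge Cs\Lambda^3$. With probability at least $1-e^{-s}$, the subspace $V_t$ comes within original distance $\tau$ of a point of $\mathcal D_q$. By (4), this forces $\pi_{t+1}(q)=0$.

Whenever $\nu_t$ is defined, it satisfies
$$\nu_t(q)\le2e^{s/2}\pi_t(q)\,\mathbf 1\{\pi_{t+1}(q)>0\}.$$
So the probability that any sample in any round is bad is at most $2nme^{-s/2}\le\Lambda^{-2}$.

**(ii) Accepted rounds decrease the objective.** Consider an accepted round with no bad sample. There is $u\in U_t$ with $|x_{t+1}-y_t-u|\le\sqrt s/8$. Let $\mu$ be the law of $y_t+u+B_tg$, and let $\mu'$ be the law of $X_{t+1}$. Every sample $q$ satisfies $\mu(\mathcal D_q)<e^{-s}$.

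In suitable coordinates, $\mu$ is standard Gaussian, and $\mu'$ has mean $b$ and covariance $\operatorname{diag}(1+\zeta_i)$, with $|b|\le\sqrt s/4$ and $|\zeta_i|\le50/n$. A Gaussian integral gives
$$\int\Big(\frac{d\mu'}{d\mu}\Big)^2d\mu=\prod_i\frac{e^{b_i^2/(1-\zeta_i)}}{\sqrt{1-\zeta_i^2}}\le\exp\Big(\frac s8+\frac{2500d}{n^2}\Big)\le e^{s/4}.$$
By Cauchy–Schwarz, $\mu'(\mathcal D_q)\le e^{-3s/8}$. Summed over the $m$ samples, this is at most $e^{-s/4}\le\tau^2$.

So, outside a set of $g$ of probability $3\tau^2$, the point $X_{t+1}$ is central, its tangent plane is at most $\ell+\epsilon$ on $\mathcal P_t$, and $Z_t\in\mathcal P_t$. Smoothness and the moment bounds above give $\mathbb E_g(T_{X_{t+1}}(Z_t)-\ell)^2\le C$. Therefore
$$\mathbb E_gT_{X_{t+1}}(Z_t)\le\ell+\epsilon+C\tau\le\ell+2\epsilon.$$

Since $X_{t+1}=(1-\theta_t)X_t+\theta_tZ_t$ and tangent planes lie below $f$,
$$f(X_{t+1})\le(1-\theta_t)f(X_t)+\theta_tT_{X_{t+1}}(Z_t).$$
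Take expectations and iterate. If no sample is bad, then
$$\mathbb E_gf(X_n)\le\ell+2\epsilon+\frac n{n+a_n}\,\Delta.\tag{5}$$

**(iii) The target belongs to most sets $\mathcal K_t$.** Probabilities now include the prior. Put $\eta=\Lambda^{-2}$. We bound, in expectation, the number of rounds in which each of five events occurs.

Let $\chi(v)=\log v-1+1/v\ge0$, and let $\varrho_t=\pi_{t+1}(x^\circ)/\pi_t(x^\circ)$. We have $\mathbb E[1/\varrho_t]\le1$, and the logarithms telescope. Hence
$$\sum_t\mathbb E\chi(\varrho_t)\le\mathbb E\log\frac1{\pi_0(x^\circ)}\le2d\Lambda.$$
For the cell $[x^\circ]$, the same argument gives the bound $j$. Since $\chi(e^{s/2})\ge s/2-1$ and $\chi(4)>1/2$,
$$\sum_t\mathbb P(x^\circ\notin\Omega_t)\le\frac{2d\Lambda}{s/2-1}+2j\le3\eta n.\tag{6}$$
Markov's inequality then gives
$$\sum_t\mathbb P\big(\pi_{t+1}(\Omega_t)<1/2\big)\le6\eta n.\tag{7}$$

Next, $\check M_t$ is a positive semidefinite martingale with trace at most $\rho^2$, where $\rho=CW/\sqrt j$ is the radius of the net. Put $\lambda=\rho^2/(\eta n)$ and
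$$\Psi_t=\log\det(I+\check M_t/\lambda)\in[0,\eta n].$$
The eigenvalues $\kappa_i$ of $(\check M_t+\lambda I)^{-1}(\check M_{t+1}+\lambda I)$ satisfy $\mathbb E\sum_i\kappa_i=d$. Therefore
$$\mathbb E[\Psi_t-\Psi_{t+1}]=\mathbb E\sum_i(\kappa_i-1-\log\kappa_i)\ge\mathbb P(\max_i\kappa_i>4).$$
Summing over $t$,
$$\sum_t\mathbb P\big(\check M_{t+1}\not\preceq4(\check M_t+\lambda I)\big)\le\eta n.\tag{8}$$

Suppose that neither of the events in (7) and (8) occurs in round $t$. Let $\bar z_t$ be the mean of $\nu_t$, and let $v\perp U_t$ be a unit vector. The condition on cells in $\Omega_t$, and the bound $\nu_t\le2\pi_{t+1}$, give
$$\mathbb E_{\nu_t}\langle v,\hat q\rangle^2\le8v^\top\hat M_tv,\qquad\mathbb E_{\nu_t}\langle v,\check q\rangle^2\le8(v^\top\check M_tv+\lambda).$$
Since $0\in\mathcal X$ and $\operatorname{diam}\mathcal X\le3W$, the trace of $\hat M_t+\check M_t$ is at most $18W^2$. By the choice of $U_t$, the bound $n\ge\Lambda^3W/s$, and (1),
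$$\operatorname{dist}(\bar z_t,U_t)^2\le16\Big(\frac{18W^2}s+\lambda\Big)\le\frac{Cn^2s}{\Lambda^6}.$$
So the round is accepted unless $|z_t-\bar z_t|>1$. That fourth event has probability at most $9W^2/m\le\eta$.

The fifth event is that samples are drawn and $x^\circ$ lies in $\Omega_t$ but outside the set given by Proposition 3.2. The samples are independent of $x^\circ$ given the history. By Proposition 3.2(3), this event has probability at most $\eta$.

Adding the five bounds gives $\mathbb E\,\#\{t:x^\circ\notin\mathcal K_t\}\le12\eta n$. Hence $x^\circ\in\mathcal X^+$ with probability at least $1-C\eta$. On this event $a_n\ge n/2$, so (5) gives the required decrease.

**(iv) The capped width is preserved.** Let $\mathcal Y\subset\mathcal X^+$ be nonempty with at most $e^j$ points, so that $w(\mathcal Y)\le W$. Translating $\mathcal Y$ and all the sets $\mathcal K_t$ together, assume $0\in\mathcal Y$.

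Put $\bar R=\frac1n\sum_tR_t$. Then $B_n=\frac n{n+a_n}(I+10\bar R)$. We decompose
$$(I+10\bar R)^{-1}=(I+10\bar R)^{-1}(I-\bar R)+(I+10\bar R)^{-1}\bar R.$$
Here $\|(I+10\bar R)^{-1}\|\le1$, and the last term has norm at most $1/10$. By Proposition 2.3,
$$w(B_n^{-1}\mathcal Y)\le2w((I-\bar R)\mathcal Y)+W/5.\tag{9}$$

Let $q(g)\in\mathcal Y$ maximize $\langle g,(I-\bar R)q\rangle$, and let $h_t=\max_{q\in\mathcal Y}|\langle g,(I-R_t)q\rangle|$. Then $\mathbb Eh_t\le2W$. The Gaussian Poincaré inequality gives $\operatorname{Var}h_t\le9W^2$, so $\mathbb Eh_t^2\le25W^2$. For each $t$,
$$\langle g,(I-R_t)q(g)\rangle\le\max_{q\in\mathcal Y\cap\mathcal K_t}\langle g,(I-R_t)q\rangle+2h_t\mathbf 1\{q(g)\notin\mathcal K_t\},$$
where an empty maximum is $0$.

Average over $g$ and $t$. Use Proposition 3.2(2) for the first term. For the second, use Cauchy–Schwarz and the definition of $\mathcal X^+$. This gives
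$$w((I-\bar R)\mathcal Y)\le\frac W4+2\cdot5W\cdot10^{-2}=0.35\,W.$$
By (9), $w(B_n^{-1}\mathcal Y)\le0.9\,W$. So the output state is admissible. ∎

### C.5 Proof of Theorem 3.4

The center-of-gravity method on the unit ball uses $O(d\Lambda)$ point queries [7, Section 2.1]. This proves the first bound when $r<\Lambda^6$. Now let $r\ge\Lambda^6$, and fix $\ell\in[-1,0]$.

**A known prior.** Take any finitely supported prior on functions with $f(0)=0$ and $f(x^\circ)\le\ell$. The state $(0,I/\sqrt d,\mathcal X_0)$ is admissible. It satisfies the hypotheses of Proposition 3.3 with $\Delta=2$, because $\mathbb Ef(g/\sqrt d)\le1/2$.

Run $O(\Lambda)$ epochs. Before each one, condition the prior on the history and on the event that the conclusions of Proposition 3.3 have held so far. This event is determined by $f$ and the history, so the conditioned prior is known. If the event has conditional probability zero, stop.

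All epochs succeed with probability at least $1-C/\Lambda\ge3/4$. By Jensen's inequality, the final mean $x$ then has $f(x)\le\ell+3\epsilon$. Output the nearest point of $\mathcal X_0$. Its value is at most $\ell+5\epsilon$, because $f$ is $2$-Lipschitz on the unit ball.

**Removing the prior.** There are finitely many deterministic algorithms that make this number of rounded queries and output a point of $\mathcal X_0$. The functions therefore produce finitely many patterns of success and failure across these algorithms.

Apply von Neumann's minimax theorem to this finite game. It gives one randomized algorithm with $O(n\Lambda)$ queries. For every $f$ with $f(x^\circ)\le\ell$, it attains the value $\ell+5\epsilon$ with probability at least $3/4$.

**Finding the level.** Repeat this algorithm $\lceil\Lambda\rceil$ times and query the value of each output. Bisect on $\ell\in[-1,0]$, lowering the upper endpoint exactly when a value at most $\ell+5\epsilon$ is found.

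With probability at least $2/3$, the lower endpoint stays below $f(x^\circ)$ during $O(\Lambda)$ bisection steps. The best point seen, including the origin, then has value at most $f^\star+7\epsilon$. The number of queries is
$$O(n\Lambda^3)\le C\Lambda^{16}\Big(\frac dr+\frac{d^{1/2}}{r^{1/4}}\Big).$$
Replacing $\epsilon$ by $\epsilon/7$ proves the first bound. The second follows from Proposition 2.2, using the center-of-gravity bound when $r=1$. ∎

## Appendix D. Missing proofs for Section 4

### D.1 Proof of Proposition 4.1

Draw the vectors $v_u$ independently from $N(0,I/d)$. We show that (10), (11) and (12) below each hold with probability tending to one, and then deduce (2).

A *subtree* is a set of non-root nodes that contains the non-root ancestors of its members. Encoding a depth-first traversal shows that there are at most $(d^{10}+1)^{2k}\le d^{21k}$ subtrees of size $k$. The whole tree has $e^{O(N\log d)}$ nodes.

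**(i) Norms and path correlations.** The Gaussian operator norm bound, with a union bound over subtrees, gives
$$\big\|[v_u]_{u\in S}\big\|\le1+11\alpha\sqrt{\#S}\quad\text{for every subtree }S.\tag{10}$$
Indeed, a fixed $S$ of size $k$ fails with probability at most $d^{-50k}$. Applying (10) to paths gives $|v_u|\le2$ and $|x_u|\le2\sqrt N$.

Next, $|v_u|^2\in[3/4,4]$ except with probability $e^{-cd}$. Given such a $v_u$ on the path to $u'$, the variable $\langle v_u,x_{u'}-v_u\rangle$ is centered Gaussian with variance at most $4N/d$. It is below $-1/4$ with probability at most $e^{-d/(128N)}$. Since $N^2\log d=o(d)$, a union bound proves part 1.

**(ii) Children are spread out.** For a fixed vector $a$, we have $\mathbb P(|\langle v_u,a\rangle|>4\alpha|a|)\le2d^{-8}$. As $a$ varies, these events form a class of VC dimension $O(d)$. Among $d^{10}$ children, the VC inequality bounds the uniform deviation by $Cd^{-9/2}$, except with probability $e^{-d}$. Thus, at every internal node and for every $a$,
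$$\text{at most a fraction }d^{-4}\text{ of the children have }|\langle v_u,a\rangle|>4\alpha|a|.\tag{11}$$

**(iii) A section of $K$ is close to a small subtree.** For a subtree $T$, let $K_T=\operatorname{conv}(\{0\}\cup\{x_u:u\in T\})$. We claim that every linear subspace $U$ of dimension at most $d/2+1$ has a subtree $T$ with $\#T\le d^3$ and
$$x\in K,\ \operatorname{dist}(x,U)\le\alpha\quad\Longrightarrow\quad\operatorname{dist}(x,K_T)\le C\alpha N.\tag{12}$$

A *flow* is a nonnegative function $\phi$ on the nodes that equals $1$ at the root, and whose value at each node is at least the sum of its values at the children. Put $x(\phi)=\sum_u\phi_uv_u$. Here and below, sums and supports exclude the root.

The points $x(\phi)$ with $\phi$ supported on $T$ are exactly the points of $K_T$. The weight of $x_u$ in the convex combination is the excess of $\phi$ at $u$. Every flow has $\sum_u\phi_u\le N$.

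*Truncating a flow.* Put $t_0=24\alpha^2N$. Each level set $S_t=\{u:\phi_u>t\}$ is a subtree of size at most $N/t$, and $\int_0^\infty\#S_t\,dt\le N$. By (10),
$$\Big|\sum_u\min(\phi_u,t_0)v_u\Big|\le\int_0^{t_0}\big(\sqrt{\#S_t}+11\alpha\,\#S_t\big)\,dt\le2\sqrt{Nt_0}+11\alpha N\le21\alpha N.$$

The *head* $\psi$ of $\phi$ is obtained by rounding $(\phi_u-t_0)_+$ down to a multiple of $d^{-2}$ at each non-root node. This map is monotone and superadditive, so $\psi$ is a flow. Its support is a subtree of size at most $h=N/t_0=d/(24\log d)$. Consequently there are at most $d^{24h}=e^d$ possible heads.

The rounding changes $x(\psi)$ by at most $2/d\le\alpha$. With $\beta=23\alpha N$, we obtain
$$|x(\phi)-x(\psi)|\le\beta-\alpha.\tag{13}$$

*Few new heads lie near one subspace.* Call a sequence of heads *fresh* if each one has $\ell_2$-norm above $C_2\beta$ outside the supports of its predecessors. Fix a fresh sequence of length $d^2$, and a subspace $U'$ of dimension at most $d/2+1$.

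Reveal the vectors $v_u$ one support at a time. Conditionally on the past, the next point $x(\psi)$ is Gaussian with covariance $\sigma^2I/d$, for some $\sigma>C_2\beta$. Since $U'$ has codimension at least $d/3$, the Gaussian small-ball bound gives
$$\mathbb P\big(\operatorname{dist}(x(\psi),U')\le2\beta\mid\text{past}\big)\le(C/C_2)^{d/3}\le e^{-2d}$$
for a large constant $C_2$. So all $d^2$ points lie this close to $U'$ with probability at most $e^{-2d^3}$.

There are at most $e^{d^3}$ sequences. The projections onto the subspaces in question have a $(1/d)$-net of size at most $(3d)^{d^2}$ in operator norm. Replacing a subspace by its net point changes the distances by at most $2\sqrt N/d\le\beta$. A union bound shows that, with probability tending to one, no $U$ has a fresh sequence of $d^2$ heads whose points all lie within $\beta$ of it.

*Choosing $T$.* Given $U$, take a maximal fresh sequence among the heads whose points lie within $\beta$ of $U$. Let $T$ be the union of their supports, so that $\#T\le d^3$.

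Let $x=x(\phi)$ be within $\alpha$ of $U$. By (13) and maximality, its head $\psi$ has norm at most $C_2\beta$ outside $T$. By (10), the vectors on the support of $\psi$ form a matrix of norm at most $4$. So restricting $\psi$ to $T$ changes $x(\psi)$ by at most $4C_2\beta$. The restriction is a flow supported on $T$, which proves (12).

**(iv) Conclusion.** Let $U$ be the linear span of $V$, let $\Pi$ be the orthogonal projection onto $U$, and take $T$ from (12). Apply (11) to the vectors $\Pi x_{u'}$ with $u'\in T$, and to an orthonormal basis of $U$. This excludes at most a fraction $(d^3+d)d^{-4}\le2/d$ of the children of any node. Each remaining child $u$ satisfies
$$|\langle v_u,\Pi y\rangle|\le8\alpha\sqrt N\quad(y\in K_T),\qquad|\Pi v_u|\le4\alpha\sqrt{r+1}.$$

Let $x$ be as in (2). Applying (12) to its nearest point in $K$, we can write $x=y+y'$ with $y\in K_T$ and $|y'|\le C\alpha N$. Then
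$$|\langle v_u,x\rangle|\le|\langle v_u,\Pi y\rangle|+|\Pi v_u|\,|y'|+|v_u|\operatorname{dist}(x,U)\le9\alpha\sqrt N+C\alpha^2N\sqrt r.$$
The definition of $N$ gives $\alpha^2N^2\sqrt r\le c_0^2$. Since $r\ge d^{2/3}$, it also gives $\alpha N^{3/2}\le c_0^{3/2}$. For small $c_0$, the right side is therefore at most $1/(16N)$. ∎

### D.2 Proof of Theorem 4.2

**(i) The quadratic terms.** We use [8, Theorem 2.1]. For $\epsilon\le\min\{1/32,d^{-2}\}$, it states that a randomized algorithm needs at least $d^2/4096$ exact function values to succeed with probability $2/3$, even on the quadratics that satisfy Assumption 2.1.

For a quadratic, a projected answer is determined by $(r+1)(r+2)/2$ values. A full answer is determined by one value and $r+1$ gradients, and hence by $1+2d(r+1)$ values. This gives $Q_{\rm proj}\ge cd^2/r^2$ and $Q_{\rm full}\ge cd/r$.

When $r\le d^{2/3}$, these terms dominate the others. It remains to prove $Q_{\rm full}\ge N$ for $d^{2/3}\le r\le d/2$.

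**(ii) The hard function.** Fix vectors as in Proposition 4.1. Let $u_1,\dots,u_N$ be a uniformly random path from the root to a leaf. With $\gamma=1/(8N)$, define for $1\le i\le N$
$$F_i(x)=\max\Big\{d^2\operatorname{dist}(x,K)-1,\ \max_{l\le i}\big(-\langle v_{u_l},x\rangle-l\gamma\big)\Big\}.$$
The linear terms are at most $4\sqrt N+2\operatorname{dist}(x,K)$. So whenever $\operatorname{dist}(x,K)>\alpha/2$, the first term is positive and attains the maximum.

Let $f_i(x)$ be the average of $F_i$ over the ball of radius $d^{-3}$ about $x$. Since $F_i$ is convex and $d^2$-Lipschitz, $f_i$ is convex, has a $d^6$-Lipschitz gradient, and satisfies $F_i\le f_i\le F_i+1/d$.

The objective is $f_N$. Proposition 4.1(1) gives
$$\min f_N\le f_N(x_{u_N})\le-\tfrac12+\tfrac1d.$$
Its minimizers lie within $\alpha/2$ of $K$, and so have norm at most $d$.

**(iii) One node per query.** Fix the random seed of an algorithm that makes $N-1$ queries. Run it while answering its $i$-th query $V_i$ according to $f_i$. Let $V_N=\{\hat x\}$ be its output. Each $V_i$ depends only on $u_1,\dots,u_{i-1}$.

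By Proposition 4.1(2), with probability at least $1-2N^2/d\ge3/4$, the node $u_l$ satisfies (2) for $V_i$ for all $i\le l\le N$. Assume this event.

Let $x$ be within $\alpha/2$ of $V_i$. If $x$ is also within $\alpha/2$ of $K$, then $|\langle v_{u_l},x\rangle|\le\gamma/2$ for all $l\ge i$, so the $i$-th linear term dominates the later ones. Otherwise the distance term dominates. In both cases $F_N(x)=F_i(x)$.

Thus $f_N=f_i$ on a neighborhood of $V_i$, and the simulated run is the true run on $f_N$. Applying the same two cases at $V_N$ gives
$$f_N(\hat x)\ge-\gamma/2-N\gamma\ge-\tfrac14.$$
So the error exceeds $1/5$ with probability at least $3/4$. Averaging over the seed, some fixed path gives the same failure probability.

Finally, $x\mapsto d^{-8}f_N(dx)$ satisfies Assumption 2.1, and the error becomes $d^{-8}/5>d^{-9}$. Hence $Q_{\rm proj}\ge Q_{\rm full}\ge N$. ∎
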